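# Weight Distributions for Successive Cancellation Decoding of Polar Codes with All Frozen Bits Imposed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial-time formulas for the weight distributions in successive cancellation decoding treat every future bit as free, even if it is frozen. We study the same cosets with all frozen bits imposed, so that the coset of the empty path is the polar code itself. Fix a nontrivial binary-input memoryless symmetric channel $W$. Consider the capacity-achieving code of length $N$ that keeps the synthetic channels with Bhattacharyya parameter below $p_e/N$, where $p_e\in(0,1)$ is fixed. For every decoding path, the exact weight distribution is computable in time $2^{O(N^{0.788})}$. For fixed $z\in(Z(W),1]$, each future frozen bit halves the weight enumerator at $z$, up to an overall factor $2^{N^{o(1)}}$, and the threshold $Z(W)$ is sharp. We also find in closed form the logarithmic asymptotics of the number of codewords of weight $w$, for all $w$ between $(\log N)^{2+\varepsilon}$ and $N/2$ that are divisible by a constant depending on $W$. For such weights that are linear in $N$, the formula extends to polar codes of any fixed rate in $(0,1)$ and depends on the rate alone.

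**Index Terms.** Polar codes, weight distribution, distance spectrum, frozen bits, successive cancellation decoding.

## I. Introduction

Polar codes [1] achieve the capacity of every binary-input memoryless symmetric channel (B-MSC) under successive cancellation (SC) decoding. Each stage of this decoder chooses between two cosets. Polyanskaya, Davletshin, and Polyanskii [2] computed the weight distributions (WDs) of these cosets along the all-zero path; see also [3]. They asked about other paths, with the distance spectrum of the code as one goal. Yao, Fazeli, and Vardy [4] then handled an arbitrary path with $O(N^2)$ arithmetic operations.

All these cosets ignore the frozen bits that lie ahead of the decoder. To impose those bits, the method of [4] adds up exponentially many cosets. Automorphisms [4], [5] and the parity-consistent decomposition described in [6] reduce the work, but we know of no earlier subexponential bound for capacity-achieving polar codes. Closed forms are available at the minimum distance [7] and below twice that distance [8]. For the remaining weights there are heuristic approximations from shorter codes [9] and averages over random pre-transformations [10].

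We extend the results of [2], [4] to the cosets in which all frozen bits are imposed. The first three results below concern the capacity-achieving threshold code defined in Section II.

1. The exact WD of any path is computable in time $2^{O(N^{0.788})}$ (Theorem 1). The recursion is the one described in [6]. Our contribution is its analysis, which uses the node count of [11].
2. Above the Bhattacharyya parameter, the enumerator of any path is given within a factor $2^{N^{o(1)}}$ by a polynomial-time formula. Below that parameter, the formula fails exponentially at some stage (Theorem 2).
3. Along the all-zero path, we determine individual components of the WD within a factor $2^{o(N)}$. This holds away from the last stages and for linear weights divisible by a constant. For the one coset we also exclude $o(N)$ stages (Theorem 5).
4. For the code itself, we obtain the exponent in closed form at suitably divisible weights. The range starts at $(\log N)^{2+\varepsilon}$ for the threshold code, and at $\varepsilon N$ for polar codes of any fixed rate (Theorem 9).

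The function in the last result is due to Samorodnitsky [12], who proved it as an upper bound for doubly transitive codes. We use his inequality to obtain that upper bound for polar codes, and we prove the matching lower bound.

### A. Outline

Section II fixes the notation. Section III treats the cosets met during SC decoding, and Section IV treats the distance spectrum. Section V lists open problems.

## II. Notations and Definitions

Indices start from zero, $\log$ is binary, $h$ is the binary entropy function, and $N=2^n$. We write $[i,j)=\{i,\dots,j-1\}$, and $b_k(i)$ is the coefficient of $2^k$ in the binary expansion of $i$. Let $\mathbf g_0,\dots,\mathbf g_{N-1}$ be the rows of
$$G_N=\begin{pmatrix}1&0\\1&1\end{pmatrix}^{\otimes n}.$$
For $\mathcal A\subset[0,N)$, let $\langle\mathcal A\rangle$ be the span of the rows indexed by $\mathcal A$. The same notation is used at other lengths.

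If $N=ML$ with $M=2^m$, we view a word as an $M\times L$ array with $x_{jL+l}$ in position $(j,l)$. The columns are called *blocks*, and $D^L$ is the set of words whose blocks all lie in $D$. Put $\mathcal P\times\mathcal Q=\{jL+l: j\in\mathcal P,\ l\in\mathcal Q\}$. Since $G_N=G_M\otimes G_L$, we have $\langle\mathcal P\times\mathcal Q\rangle=\langle\mathcal P\rangle\otimes\langle\mathcal Q\rangle$.

### A. Polar Coding

Throughout, $W$ is a fixed B-MSC with capacity $I\in(0,1)$ and Bhattacharyya parameter $Z\in(0,1)$. Let $Z_j=Z_j^{(n)}$ be the Bhattacharyya parameter of the synthetic channel $W_N^{(j)}$. We use the standard facts [1], [11] that $1-I(W_N^{(j)})\le Z_j$ and
$$Z^{(n+1)}_{2j+1}=Z_j^2,\qquad Z_j\sqrt{2-Z_j^2}\le Z^{(n+1)}_{2j}\le 2Z_j-Z_j^2. \tag{1}$$

We consider two choices of the information set $\mathcal A$.

- The *threshold code* has $\mathcal A=\{j: Z_j<p_e/N\}$ for a fixed $p_e\in(0,1)$. Its rate tends to $I$.
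- The *fixed-rate code* uses the $\lfloor RN\rfloor$ indices with the smallest $Z_j$, for a fixed $R\in(0,1)$. Ties go to the larger index.

Asymptotic notation refers to $N\to\infty$ with $W$ and all other named constants fixed.

A set of indices is *decreasing* if it is closed under two operations on binary expansions: changing a zero to a one, and exchanging a one with a more significant zero. Both operations increase the index, and by the partial order [7], [13] neither increases $Z_j$. Hence both information sets are decreasing, and so are their intersections with $[i,N)$.

For decreasing $\mathcal A$, define $\mathcal A_m=\{j\in[0,M): jL\in\mathcal A\}$. This set is decreasing, and $j\in\mathcal A_m$ exactly when the *dyadic interval* $[jL,(j+1)L)$ lies in $\mathcal A$. Therefore
$$\langle\mathcal A_m\rangle^L\subset\langle\mathcal A\rangle. \tag{2}$$

### B. Weight Distribution

For a path $\mathbf v\in\{0,1\}^i$ with $0\le i\le N$, put
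$$C_{\mathcal A}(\mathbf v)=\sum_{j<i}v_j\mathbf g_j+\langle\mathcal A\cap[i,N)\rangle,\qquad f_i=|[i,N)\setminus\mathcal A|.$$
Thus $f_i$ counts the future frozen bits. The cosets of [2], [4] are $C(\mathbf v):=C_{[0,N)}(\mathbf v)$.

For a set $X$ of words, let $A_w(X)$ be the number of its words of weight $w$. Define
$$A(X;z)=\sum_wA_w(X)z^w,\qquad \Lambda(X;w)=\inf_{0<z\le1}\log\frac{A(X;z)}{z^w}.$$
Clearly $\log A_w(X)\le\Lambda(X;w)$.

Let $C$ be a linear code of dimension $K$, and let $0<z\le1$. The MacWilliams identity
$$A(\mathbf x+C;z)=2^{K-N}\sum_{\mathbf y\in C^\perp}(-1)^{\mathbf x\cdot\mathbf y}(1-z)^{\mathrm{wt}(\mathbf y)}(1+z)^{N-\mathrm{wt}(\mathbf y)}$$
shows that
$$A(\mathbf x+C;z)\le A(C;z). \tag{3}$$
Consequently, a subcode $C'\subset C$ of codimension $k$ satisfies
$$2^{-k}A(C;z)\le A(C';z)\le A(C;z). \tag{4}$$
Viewing $C$ as a subcode of the whole space, we get
$$A(C;z)\ge\max\{1,\ 2^{K-N}(1+z)^N\}. \tag{5}$$

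**Example 1.** Let $N=8$, $\mathcal A=\{3,5,6,7\}$, and $\mathbf v=(0,0,0,1)$. Then $A(C(\mathbf v);z)=16z^4$. One frozen bit lies ahead, and $A(C_{\mathcal A}(\mathbf v);z)=8z^4$.

## III. Weight Distribution for Successive Cancellation Decoding with Frozen Bits

We begin with exact computation. We then compare $C_{\mathcal A}(\mathbf v)$ with $C(\mathbf v)$, first through their enumerators and then component by component.

### A. Algorithm for the Exact Weight Distributions

Let $\nu(\mathcal A)$ be the number of maximal dyadic intervals contained in $\mathcal A$.

**Theorem 1.** *For every decreasing $\mathcal A$ and every path $\mathbf v$, the WD of $C_{\mathcal A}(\mathbf v)$ can be computed deterministically with $2^{\nu(\mathcal A)}N^{O(1)}$ bit operations and $N^{O(1)}$ memory. Every decreasing set has $\nu(\mathcal A)=O(N/\sqrt{\log N})$, and the threshold code has $\nu(\mathcal A)=O(N^{0.788})$.*

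*Proof of Theorem 1.* For $1\le m\le n$, put
$$\mathcal B_m=\{j\in[0,2^{m-1}): 2j+1\in\mathcal A_m,\ 2j\notin\mathcal A_m\}.$$
Split a word $\mathbf x$ of length $2^m$ into its even coordinates $\mathbf x'$ and its odd coordinates $\mathbf x''$. Rows $2j$ and $2j+1$ become $(\mathbf q_j,\mathbf 0)$ and $(\mathbf q_j,\mathbf q_j)$, where $\mathbf q_j$ is row $j$ of $G_{2^{m-1}}$. Both indices belong to $\mathcal A_m$ if $j\in\mathcal A_{m-1}$, only the second does if $j\in\mathcal B_m$, and neither does otherwise. Hence
$$A(\mathbf x+\langle\mathcal A_m\rangle;z)=\sum_{\mathbf b\in\langle\mathcal B_m\rangle}A(\mathbf x'+\mathbf b+\langle\mathcal A_{m-1}\rangle;z)\,A(\mathbf x''+\mathbf b+\langle\mathcal A_{m-1}\rangle;z). \tag{6}$$
This is the recursion of [6, Section II-B]. At $m=0$, the enumerator is $1+z$ if $\mathcal A_0=\{0\}$, and $z^{x_0}$ otherwise.

Evaluate (6) depth first. The recursion tree has depth $n$ and $N2^{\sum_m|\mathcal B_m|}$ leaves. All polynomials have degree at most $N$ and coefficients at most $2^N$.

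An element $j\in\mathcal B_m$ corresponds to the maximal interval $[(2j+1)2^{n-m},(2j+2)2^{n-m})$. Every maximal interval other than $[0,N)$ arises in this way, since $2j\in\mathcal A_m$ implies $2j+1\in\mathcal A_m$. Thus
$$\sum_m|\mathcal B_m|\le\nu(\mathcal A)\le1+\sum_m|\mathcal B_m|.$$
For a path of length $i$, apply the algorithm to $\mathcal A\cap[i,N)$. The point $i$ cuts at most one maximal interval, and what remains of it is a union of at most $n$ dyadic intervals. So $\nu$ grows by at most $n$, which proves the first claim.

Next, put $c_k=\sum_{j\in\mathcal A_m}(2b_k(j)-1)$. Then $c_0=|\mathcal B_m|$, and exchanging bits $0$ and $k$ shows that $c_k\ge c_0$. By the Cauchy–Schwarz inequality,
$$m|\mathcal B_m|\le\sum_{j<2^m}\Big|\sum_{k<m}(2b_k(j)-1)\Big|\le2^m\sqrt m. \tag{7}$$
Summing over $m$ gives $\nu(\mathcal A)=O(N/\sqrt n)$.

Finally, the maximal intervals are the rate-one nodes of the decoding tree pruned at its rate-zero and rate-one nodes. For the threshold code, [11, Theorem 1] states that this tree has $O(N^{1-1/\mu})$ nodes, and $\mu=4.714$ is admissible for every B-MSC. Since $1-1/4.714<0.788$, the proof is complete. ∎

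**Remark 1.** The case $\mathcal A=[0,N)$ recovers polynomial time for the cosets of [2], [4]. For the whole code, the basic algorithm of [4] costs $O(2^\gamma N^2)$, where $\gamma$ counts the information bits before the last frozen bit. The threshold code has $\gamma=(I-o(1))N$. Indeed, for each fixed $k$, the index $N-N/2^k$ has parameter at least $Z^{2^k}$ and is eventually frozen. For Reed–Muller codes, an exponent of order $N/\sqrt{\log N}$ also follows from their known trellis complexity; see [14].

### B. Connection with the Bhattacharyya Parameter

Averaged over random pre-transformations, each future frozen bit halves the WD of a one coset [10]. The next theorem tells when the plain polar code behaves in this way at all stages and along all paths.

**Theorem 2.** *For the threshold code and a path $\mathbf v\in\{0,1\}^i$, define $E(\mathbf v;z)$ by*
$$A(C_{\mathcal A}(\mathbf v);z)=2^{-f_i+E(\mathbf v;z)}A(C(\mathbf v);z).$$

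1. *Fix $\zeta\in(Z,1)$. Uniformly over all $i$, all $\mathbf v$, and all $z\in[\zeta,1]$,*
$$|E(\mathbf v;z)|\le2^{O((\log\log N)^2)}=N^{o(1)}.$$
2. *Fix $z\in(0,Z)$. There is a constant $k$ such that the all-zero path of length $N-N/2^k$ has $E(\mathbf v;z)=\Omega(N)$.*

Let $e_j(t)$ be obtained from $t$ by reading the $n$ bits of $j$, most significant first, and applying $t\mapsto t^2$ for a one and $t\mapsto2t-t^2$ for a zero. The function $e_j$ is increasing on $[0,1]$, and (1) gives $Z_j\le e_j(Z)$.

**Lemma 3.** *For $0<z\le1$, $j<N$, and $\mathbf v\in\{0,1\}^j$, the ratio $r=A(C(\mathbf v,1);z)/A(C(\mathbf v,0);z)$ lies in $[e_j(z),1/e_j(z)]$.*

*Proof of Lemma 3.* We use induction on $n$ and the likelihood-ratio recursion of [1], which appears for enumerators in [4, Proposition 1]. For $n=0$ we have $r=z$.

The even and odd coordinates of $\mathbf uG_N$ are $\mathbf u'G_{N/2}$ and $\mathbf u''G_{N/2}$, where $u'_l=u_{2l}+u_{2l+1}$ and $u''_l=u_{2l+1}$. The path fixes the first $k=\lfloor j/2\rfloor$ entries of both $\mathbf u'$ and $\mathbf u''$. By induction, the two corresponding ratios $r',r''$ lie in $[e,1/e]$, where $e=e_k(z)$ is taken at length $N/2$.

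If $j$ is odd, then $r$ equals $r'r''$ or $r''/r'$, so it lies in $[e^2,e^{-2}]$. If $j$ is even, then $r=(r'+r'')/(1+r'r'')$, and
$$\frac{|1-r|}{1+r}=\frac{|1-r'|}{1+r'}\cdot\frac{|1-r''|}{1+r''}\le\Big(\frac{1-e}{1+e}\Big)^2.$$
This gives $\min\{r,1/r\}\ge2e/(1+e^2)\ge2e-e^2$. The last inequality holds because $(2e-e^2)(1+e^2)=2e-e^2(1-e)^2$. ∎

**Lemma 4.** *Fix $\zeta\in(Z,1)$. At most $2^{O((\log n)^2)}$ indices $j$ satisfy both $e_j(Z)\ge p_e/N$ and $e_j(\zeta)\le1-1/N$.*

*Proof of Lemma 4.* In the coordinate $\lambda(t)=\ln(t/(1-t))$, the maps $t^2$ and $2t-t^2$ have derivatives $2/(1+t)$ and $2/(2-t)$. Both are at least one.

Call a step *expanding* if it applies the first map at $t\le1/2$ or the second at $t>1/2$. Such a step has derivative at least $4/3$. At every point, exactly one of the two maps is expanding. Hence, for any starting point, at most $\sum_{l\le k}\binom nl\le(n+1)^k$ indices have at most $k$ expanding steps.

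Let $J=[\lambda(Z),\lambda(\zeta)]$ and $B=\ln(N^2/p_e)$. For an index as in the lemma, $\lambda\circ e_j\circ\lambda^{-1}$ increases by at most $B$ on $J$. Its derivative is therefore at most $2B/|J|$ on at least half of $J$. From those starting points, $j$ has at most $k=\lfloor\log_{4/3}(2B/|J|)\rfloor=O(\log n)$ expanding steps. Averaging over $J$ shows that there are at most $2(n+1)^k$ such indices. ∎

*Proof of Theorem 2.* We first show by backward induction on $i$ that
$$|E(\mathbf v;z)|\le\sum_{j\in[i,N)\setminus\mathcal A}\log\frac1{e_j(z)}. \tag{8}$$
Both sides vanish for $i=N$. If $i\in\mathcal A$, then $2^{E(\mathbf v;z)}$ is a weighted average of the corresponding quantities for $(\mathbf v,0)$ and $(\mathbf v,1)$. If $i\notin\mathcal A$, then $C_{\mathcal A}(\mathbf v)=C_{\mathcal A}(\mathbf v,0)$ and $f_i=f_{i+1}+1$, so
$$E(\mathbf v;z)=E((\mathbf v,0);z)+\log\frac2{1+r}.$$
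By Lemma 3, $2/(1+r)$ lies in $[e_i(z),1/e_i(z)]$. This proves (8).

For $z\ge\zeta$, we may replace $z$ by $\zeta$ on the right of (8). Every frozen index has $e_j(\zeta)\ge e_j(Z)\ge p_e/N$. Each index counted in Lemma 4 thus contributes at most $\log(N/p_e)$. The other frozen indices together contribute at most $-N\log(1-1/N)\le2$. Part 1 follows.

For part 2, let $d=2^k$ and $i=N-N/d$. Then $C(\mathbf v)$ is a direct sum of $N/d$ repetition codes of length $d$, so its enumerator is $(1+z^d)^{N/d}$. The indices in $[i,N)$ correspond to the synthetic channels of $W_d$, the channel that sends one bit $d$ times over $W$. Polarization preserves total capacity, so
$$\frac Nd\,(1-I(W_d))=\sum_{j\ge i}\big(1-I(W_N^{(j)})\big)\le f_i+p_e.$$
Since $A(C_{\mathcal A}(\mathbf v);z)\ge1$, we obtain
$$E(\mathbf v;z)\ge\frac Nd\big(1-I(W_d)-\log(1+z^d)\big)-p_e.$$
The quantity $1-I(W_d)$ is at least twice the optimal error probability of $W_d$. By Chernoff's theorem [15, Section 11.9] and the symmetry of $W$, that probability is $Z^{d(1+o(1))}$ as $d\to\infty$. Since $z<Z$, the coefficient of $N$ is positive for a large constant $d$. ∎

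### C. Individual Components

Call an index *typical* if each of the values $0$ and $1$ occurs at least $\frac13\log n$ times among its $\lfloor\log n\rfloor$ least significant bits. All but $o(N)$ indices are typical.

**Theorem 5.** *Consider the threshold code. Fix $\varepsilon\in(0,1/2)$ and an integer $a$ with $Z^{2^a}\le1/8$ and $2^{-a}\le\varepsilon$. Let $\mathbf v$ have length $i\le(1-\varepsilon)N$, and suppose that either $\mathbf v=\mathbf 0$, or $\mathbf v=(\mathbf 0,1)$ with $i-1$ typical. Let $w\in[\varepsilon N,N/2]$ be divisible by $2^{a+2}$. The following statements hold uniformly in $\mathbf v$ and $w$.*

1. *Let $M=M(N)\le N$ be powers of two tending to infinity. Let $\mathcal P$ be the information set of the threshold code of length $M$, and put $D=\langle\mathcal P\cap[\lceil iM/N\rceil,M)\rangle$. Then*
$$\log A_w(C_{\mathcal A}(\mathbf v))=\frac NM\,\Lambda\Big(D;\frac{wM}N\Big)+o(N).$$
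2. *If also $w\ge NZ/(1+Z)$, then*
$$\log A_w(C_{\mathcal A}(\mathbf v))=\log A_w(C(\mathbf v))-f_i+o(N).$$

With $M\le\log N$, the code $D$ has at most $N$ words, so the first formula can be evaluated in polynomial time. The number $A_w(C(\mathbf v))$ in the second formula is the one computed in [2].

We need three lemmas. The first is a form of the known results on the rate of polarization [16], [17]. Let $B_1,B_2,\dots$ be independent fair bits, and let $\mathsf Z_n$ be the parameter of the index with binary expansion $B_1\dots B_n$. By [1], $\mathsf Z_n$ converges almost surely to $\mathsf Z_\infty\in\{0,1\}$, and $\Pr\{\mathsf Z_\infty=0\}=I$.

**Lemma 6.** *Almost surely, with constants depending on the realization,*
$$\log(-\log\mathsf Z_n)=\sum_{k\le n}B_k+O(1)\quad\text{if }\mathsf Z_\infty=0,$$
$$\log(-\log(1-\mathsf Z_n))=\sum_{k\le n}(1-B_k)+O(1)\quad\text{if }\mathsf Z_\infty=1.$$

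*Proof of Lemma 6.* In the first case put $y_n=-\log\mathsf Z_n$ and $B'_n=B_n$. In the second put $y_n=-\log(1-\mathsf Z_n)$ and $B'_n=1-B_n$. In both cases $y_n\to\infty$, and (1) gives
$$2^{B'_{n+1}}(y_n-1)\le y_{n+1}\le2^{B'_{n+1}}y_n.$$
For a zero bit in the second case, we used $(1-\mathsf Z_n)^2\le1-\mathsf Z_{n+1}\le(1-\mathsf Z_n^2)^2\le4(1-\mathsf Z_n)^2$.

Hence $\log y_{n+1}=\log y_n+B'_{n+1}+O(1/y_n)$. The errors tend to zero, so the strong law of large numbers gives $\log y_n\sim n/2$. The errors are therefore summable. ∎

We shall use two consequences of Lemma 6.

- The fraction of indices with $Z_j\le2^{-N^\beta}$ tends to $I$ for $0<\beta<1/2$, and to zero for $\beta>1/2$.
- The probability $\eta_m$ that exactly one of the events $\{\mathsf Z_m<p_e2^{-m}\}$ and $\{\mathsf Z_\infty=0\}$ occurs tends to zero.

The next lemma builds many words of a prescribed weight, block by block. Counting words supported on a subcube is a familiar source of lower bounds for Reed–Muller codes; see [18].

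Let $a\ge0$, $\Delta=2^{a+2}$, and $m=a+3t$ with $t\ge1$. Let $\mathcal G_m\subset[0,M)$ consist of the indices whose $a$ leading bits are ones and whose zeros occupy positions in a single residue class modulo $3$. If $Z^{2^a}\le1/8$, then
$$Z^{(m)}_j\le2^{-4^t}\quad\text{for }j\in\mathcal G_m,\qquad\text{where }4^t=(M/2^a)^{2/3}. \tag{9}$$
Indeed, the negative logarithm $y$ of the parameter is at least $3$ after the leading ones. Each later group of three bits contains at most one zero, so by (1) it takes $y$ to at least $4(y-1)$. It thus multiplies $y-2$ by at least four.

**Lemma 7.** *Let $D\supset\langle\mathcal G_m\rangle$ be a linear code of length $M$, and let $0<\delta\le1/2$. If $\Delta$ divides $w$ and $(m+\Delta)M\le w\le\delta ML$, then*
$$\log A_w(D^L)\ge\frac w{\delta M}\big(\Lambda(D;\delta M)-m-1\big)-\frac{(m+2\Delta)M}\delta.$$
*Here $L$ may be any positive integer.*

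*Proof of Lemma 7.* **Step 1.** We show that every multiple $r\ge mM$ of $\Delta$ is the total weight of at most $2r/M$ words of $D$.

Row $j$ of $G_M$ is the Boolean function $x\mapsto\prod_{k:b_k(j)=0}(1+b_k(x))$. So $D$ contains every function of the $t$ bits in one residue class of the positions $[0,3t)$. Such a function $F$ can have bias $\mathbb E(-1)^F$ equal to $-1$, to $0$, or to $2^{-s}$ for any $0\le s<t$. Biases multiply when we add functions from the three classes. Hence $D$ has words of weights $M$, $M/2$, and $M/2-2^s$ for all $a+2\le s<m$.

Use $J=m-a-2$ blocks, one for each $s$, with weight $M/2$ or $M/2-2^s$. Their total weight can be any multiple of $\Delta$ in $(JM/2-M,\,JM/2]$. Adding $\lceil r/M-J/2\rceil$ all-one blocks, we reach $r$. The number of blocks used is at most $r/M+m/2\le2r/M$.

**Step 2.** Take the least concave majorant on $[0,M]$ of the points $(u,\log A_u(D))$ with $A_u(D)>0$. Let $\alpha\in[0,M]$ be its value at $\delta M$. The majorant is symmetric about $M/2$, because $D$ contains the all-one word. It therefore has a supporting line at $\delta M$ with slope $-\log z$ for some $z\in(0,1]$. Summing the resulting bounds on $A_u(D)$ gives $A(D;z)\le(M+1)2^\alpha z^{\delta M}$. Thus
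$$\alpha\ge\Lambda(D;\delta M)-m-1.$$
There are also weights $w_1\le w_2$ of $D$ and $\theta\in[0,1]$ such that
$$\theta w_1+(1-\theta)w_2=\delta M,\qquad\theta\log A_{w_1}(D)+(1-\theta)\log A_{w_2}(D)=\alpha.$$

**Step 3.** Let $\ell$ be the largest multiple of $\Delta$ with $\ell\delta M\le w-(m+\Delta)M$. Let $\ell_1$ be the largest multiple of $\Delta$ not exceeding $\theta\ell$. Fill $\ell_1$ blocks with words of weight $w_1$ and $\ell-\ell_1$ blocks with words of weight $w_2$. This can be done in at least $2^{\ell\alpha-\Delta M}$ ways.

The total weight $w'$ of these blocks is a multiple of $\Delta$ in $[\ell\delta M,\ell\delta M+\Delta M]$. Hence $r=w-w'\ge mM$, and Step 1 supplies the missing weight. In all we use at most
$$\ell+\frac{2r}M\le\frac{w'+r}{\delta M}\le L$$
blocks, and we set the others to zero. The lemma follows from $\ell\ge w/(\delta M)-(m+\Delta)/\delta-\Delta$, together with $\alpha\le M$ and $\delta\le1/2$. ∎

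**Lemma 8.** *Fix $\varepsilon>0$ and an integer $a\ge0$ with $Z^{2^a}\le1/8$. Let $\mathcal A'$ be a decreasing set containing every $j\ge(1-2^{-a})N$ with $Z_j\le2^{-N^{0.6}}$. Let $\mathbf x$ be zero or a row of $G_N$ with typical index. Uniformly in $\mathcal A'$, $\mathbf x$, and the multiples $w\in[\varepsilon N,N/2]$ of $\Delta=2^{a+2}$,*
$$\log A_w(\mathbf x+\langle\mathcal A'\rangle)=\Lambda(\langle\mathcal A'\rangle;w)-o(N).$$

*Proof of Lemma 8.* The upper bound follows from (3). For the lower bound, choose $m\equiv a\pmod3$ with $n^2\le L<8n^2$, and put $D=\langle\mathcal A'_m\rangle$. By (1), $Z^{(n)}_{jL}\le LZ^{(m)}_j$. Together with (9), this gives $\mathcal G_m\subset\mathcal A'_m$ for large $N$.

Define $\mathcal B_k$ for $\mathcal A'$ as in the proof of Theorem 1, so that $|\mathcal A'_k|=2|\mathcal A'_{k-1}|+|\mathcal B_k|$. By (2) and (7), $D^L$ is a subcode of $\langle\mathcal A'\rangle$ of codimension
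$$\sum_{k=m+1}^n2^{n-k}|\mathcal B_k|\le\frac{(n-m)N}{\sqrt m}=o(N).$$
Hence (4) gives $L\Lambda(D;w/L)\ge\Lambda(\langle\mathcal A'\rangle;w)-o(N)$.

For large $N$, the weight of $\mathbf x$ is divisible by $\Delta$, and $\mathbf x$ vanishes on $L'\ge L(1-n^{-1/3})$ blocks. It suffices to count the words of weight $w-\mathrm{wt}(\mathbf x)$ in the copy of $D^{L'}$ on these blocks. By complementation, we may count instead the words of weight
$$w^*=\min\{w-\mathrm{wt}(\mathbf x),\ ML'-w+\mathrm{wt}(\mathbf x)\}.$$
Apply Lemma 7 with $\delta=w^*/(ML')=w/N+o(1)$. The logarithm of the count is at least $L'\Lambda(D;\delta M)-o(N)$.

The function $\delta\mapsto\Lambda(D;\delta M)/M$ is concave and nondecreasing on $[0,1/2]$, with values in $[0,1]$. It is therefore $(2/\varepsilon)$-Lipschitz on $[\varepsilon/2,1/2]$. So $L'\Lambda(D;\delta M)=L\Lambda(D;w/L)+o(N)$, as required. ∎

*Proof of Theorem 5.* Put $C'=\langle\mathcal A\cap[i,N)\rangle$ and $C=\langle[i,N)\rangle$. Lemma 8 applies to both index sets and gives
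$$\log A_w(C_{\mathcal A}(\mathbf v))=\Lambda(C';w)-o(N),\qquad\log A_w(C(\mathbf v))=\Lambda(C;w)-o(N).$$

For part 1, write $M=2^m$ and $L=N/M$. The index sets of $C'$ and $D^L$ differ in at most $(\eta_n+\eta_m)N+L=o(N)$ elements. By (4), $\Lambda(C';w)=L\Lambda(D;w/L)+o(N)$.

For part 2, (4) gives $\Lambda(C';w)\ge\Lambda(C;w)-f_i$. It remains to prove the reverse inequality up to $o(N)$.

Delete a coordinate $k$. The words of $C$ that had a one there form a coset of those that had a zero, or else there are none. By (3), they contribute at most a fraction $z/(1+z)$ of $A(C;z)$. Summing over $k$, we get
$$z\frac{d}{dz}\ln A(C;z)\le\frac{Nz}{1+z}.$$
Since $w\ge NZ/(1+Z)$, the infimum defining $\Lambda(C;w)$ is attained in $[Z,1]$. Restricting it to $[\zeta,1]$, where $Z<\zeta<1$, increases it by at most $N\log(\zeta/Z)$. Theorem 2 for the all-zero path now yields
$$\Lambda(C';w)\le\Lambda(C;w)-f_i+N\log(\zeta/Z)+o(N).$$
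As $\zeta$ can be arbitrarily close to $Z$, part 2 follows. ∎

## IV. Distance Spectrum of Polar Codes

We turn to the empty path, whose coset is the code. Its WD is symmetric about $N/2$. For $R\in(0,1)$, put $\delta_R=1-2^{R-1}$ and
$$\varphi_R(\delta)=\begin{cases}\delta\log\dfrac1{2^{1-R}-1},&0\le\delta\le\delta_R,\\[2mm]h(\delta)-1+R,&\delta_R\le\delta\le1/2.\end{cases}$$
Differentiation shows that
$$\varphi_R(\delta)=\min_{0<z\le1}\big(\max\{0,\ \log(1+z)-1+R\}-\delta\log z\big), \tag{10}$$
with the minimum attained at $z=\max\{2^{1-R}-1,\ \delta/(1-\delta)\}$.

**Theorem 9.** *Let $a\ge0$ be the least integer with $Z^{2^a}\le1/8$. Put $\Delta=2^{a+2}$, fix $\varepsilon>0$, and write $A_w=A_w(\langle\mathcal A\rangle)$.*

1. *For the threshold code, $\log A_w\le N\varphi_I(w/N)+p_e$ for all $N$ and all $w\le N/2$. Uniformly over the multiples $w$ of $\Delta$ with $(\log N)^{2+\varepsilon}\le w\le N/2$,*
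$$\log A_w=(1+o(1))\,N\varphi_I(w/N).$$
2. *For the fixed-rate code of any rate $R\in(0,1)$, uniformly over the multiples $w$ of $\Delta$ with $\varepsilon N\le w\le N/2$,*
$$\log A_w=N\varphi_R(w/N)+o(N).$$

**Example 2.** Take the threshold code for the binary erasure channel (BEC) of capacity $1/2$. Then $\Delta=16$ and $\delta_I=1-1/\sqrt2\approx0.293$. For the multiples $w$ of $16$ between $(\log N)^{2+\varepsilon}$ and $\delta_IN$, there are $(1+\sqrt2)^{w(1+o(1))}$ codewords of weight $w$. From $\delta_IN$ to $N/2$, the exponent is that of a random code of rate $1/2$.

Some divisibility assumption is necessary, since all weights are even once index $0$ is frozen.

The upper bounds use erasures. For a linear code $C$ of length $N$ and dimension $K$, let $C_S$ be the subcode supported in a set $S$ of coordinates. Put
$$H_C(p)=\mathbb E\dim C_S,\qquad\kappa(C)=\frac1NH_C\Big(1-\frac KN\Big),$$
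where $S$ contains each coordinate independently with probability $p$. Thus $H_C(p)$ is the conditional entropy of a uniform codeword sent over BEC$(p)$. We record four facts.

**(a)** We have $H'_C(p)=\sum_k\Pr\{\text{some word of }C_{S\cup\{k\}}\text{ has a one at }k\}$. Hence $H_C$ is nondecreasing, convex, and $N$-Lipschitz. It follows that changing $s$ indices of $\mathcal A$ changes $\kappa(\langle\mathcal A\rangle)$ by at most $2s/N$.

**(b)** Since $\dim(C^\perp)_{S^c}=\dim C_S+|S^c|-K$, we have $\kappa(C^\perp)=\kappa(C)$.

**(c)** Samorodnitsky's inequality [12, Proposition 1.3], applied to $C^\perp$, states that $\log A(C;z)\le H_C(\log(1+z))$ for $0\le z\le1$. Together with (a) and (10), it gives, for every $R\in(0,1)$ and $w\le N/2$,
$$\log A_w(C)\le N\varphi_R(w/N)+H_C(1-R). \tag{11}$$

**(d)** Reed–Muller codes of growing length and limiting rate $\rho\in(0,1)$ have vanishing bit erasure probability under optimal decoding on BEC$(p)$, for every $p<1-\rho$ [19]. The dimension of $C_S$ is at most the number of undetermined bits. By (a), these codes therefore have $\kappa\to0$.

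The next lemma rests on the known fact that the BEC is the most capable symmetric channel of a given capacity. Comparisons of this kind were applied to polar codes in [20].

**Lemma 10.** *For every $\mathcal A$, we have $H_{\langle\mathcal A\rangle}(1-I)\le\sum_{j\in\mathcal A}Z_j$.*

*Proof of Lemma 10.* If a bit $B$ with any distribution is sent over $W$ with output $Y$, then $I(B;Y)\le I\cdot H(B)$. For a binary symmetric channel, this follows from Mrs. Gerber's lemma [21], which says that the output entropy is a convex function of the input entropy. Every B-MSC is a mixture of binary symmetric channels with the component known to the receiver, so the inequality holds for $W$. For BEC$(1-I)$ it is an equality.

Send a uniform codeword $\mathbf X$, and replace $W$ by BEC$(1-I)$ one coordinate at a time. If $\mathbf V$ denotes the outputs at the coordinates other than $k$, then
$$H(\mathbf X\mid\mathbf V,Y_k)=H(\mathbf X\mid\mathbf V)-I(X_k;Y_k\mid\mathbf V).$$
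So no replacement increases the conditional entropy. Thus $H_{\langle\mathcal A\rangle}(1-I)$ is at most the conditional entropy over $W$.

By the symmetry of $W$, the latter does not depend on the values of the frozen bits. We may therefore take the whole input vector $\mathbf U$ to be uniform, and then
$$H(\mathbf U_{\mathcal A}\mid\mathbf Y,\mathbf U_{\mathcal A^c})\le\sum_{j\in\mathcal A}H(U_j\mid\mathbf Y,\mathbf U_0^{j-1})\le\sum_{j\in\mathcal A}Z_j.\qquad∎$$

**Lemma 11.** *Any two linear codes $P$ and $Q$ satisfy $\kappa(P\otimes Q)\le\kappa(P)+\kappa(Q)$.*

*Proof of Lemma 11.* Let the codes have lengths $M,L$ and rates $\pi,\rho$. Consider two rules for erasing a block. The first erases its entries independently with probability $1-\pi\rho$. The second erases the whole block with probability $1-\rho$, and nothing otherwise. We switch the blocks from the first rule to the second, one at a time.

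Condition on the erasures outside the current block, and consider the codewords that vanish at all unerased positions outside it. Their values on the current block form a subspace $U\subset P$. If the set $S$ is erased in this block, the codewords supported on erased positions form a space of dimension $d+\dim U_S$, where $d$ does not depend on $S$.

The mean of $\dim U_S$ is $H_U(1-\pi\rho)$ under the first rule and $(1-\rho)\dim U$ under the second. By convexity,
$$H_U(1-\pi\rho)\le\rho H_U(1-\pi)+(1-\rho)H_U(1)\le M\kappa(P)+(1-\rho)\dim U.$$
Each switch thus lowers the expected dimension by at most $M\kappa(P)$.

After all switches, a set $T$ of whole blocks is erased, and the supported codewords form $P\otimes Q_T$. Its expected dimension is $\dim P\cdot H_Q(1-\rho)\le ML\kappa(Q)$. Hence $H_{P\otimes Q}(1-\pi\rho)\le ML(\kappa(P)+\kappa(Q))$. ∎

**Lemma 12.** *The fixed-rate code of any rate $R\in(0,1)$ has $\kappa\to0$.*

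*Proof of Lemma 12.* By Lemma 10 and (a), the threshold code has $\kappa\to0$. If $R=I$, the two information sets are nested and differ in $o(N)$ indices, so (a) finishes the proof.

For the other rates we approximate the code by a product, using the relation between polar and Reed–Muller indices found in [17]. Fix $m$, and let $\mathcal P$ be the information set of the threshold code of length $M$.

**Case 1:** $R<I$. Choose $\tau$ so that a standard normal variable exceeds $\tau$ with probability $R/I$, and put $s_n=(n+\tau\sqrt n)/2$. Let $\mathcal Q\subset[0,L)$ consist of the indices with at least $s_n$ ones. Then $\langle\mathcal Q\rangle$ is a Reed–Muller code whose rate tends to $R/I$. Define
$$\mathcal T=\{j:\log(-\log Z_j)\ge s_n\}.$$

If $\mathsf Z_\infty=1$, the random index is eventually outside $\mathcal T$. If $\mathsf Z_\infty=0$, Lemma 6 shows that $\log(-\log\mathsf Z_n)$ differs by $O(1)$ from the number of ones among the last $n-m$ bits. That number lies within $n^{1/4}$ of $s_n$ with vanishing probability. Consequently,
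$$\limsup_{n\to\infty}\frac{|\mathcal T\,\triangle\,(\mathcal P\times\mathcal Q)|}N\le\eta_m.$$
Letting $m\to\infty$ shows that $|\mathcal T|/N\to R$. The sets $\mathcal T$ and $\mathcal A$ are nested, so they differ in $o(N)$ indices. By (a), (d), and Lemma 11,
$$\limsup_{n\to\infty}\kappa(\langle\mathcal A\rangle)\le\kappa(\langle\mathcal P\rangle)+2\eta_m. \tag{12}$$
The right-hand side tends to zero as $m\to\infty$.

**Case 2:** $R>I$. Choose $\tau$ for the probability $(1-R)/(1-I)$ instead. Let the complement $\mathcal Q^c$ consist of the indices with at least $s_n$ zeros, and put
$$\mathcal T=\{j:\log(-\log(1-Z_j))\ge s_n\}.$$
Repeating the argument with the second formula of Lemma 6, we find that $\mathcal A^c$ differs from $\mathcal P^c\times\mathcal Q^c$ in at most $(\eta_m+o(1))N$ indices.

Since $G_N^{-1}=G_N$, the dual of a code with a given frozen set is spanned by the columns of $G_N$ indexed by that set. The code with frozen set $\mathcal P^c\times\mathcal Q^c$ therefore has dual $\langle\mathcal P\rangle^\perp\otimes\langle\mathcal Q\rangle^\perp$. Again $\langle\mathcal Q\rangle$ is a Reed–Muller code with limiting rate in $(0,1)$. Facts (a), (b), (d), and Lemma 11 give (12) once more. ∎

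*Proof of Theorem 9.* The upper bound in part 1 follows from (11) and Lemma 10. The upper bound in part 2 follows from (11), Lemma 12, and (a).

For the lower bound in part 2, recall that only $o(N)$ indices have $Z_j\le2^{-N^{0.6}}$. For large $N$ they all belong to $\mathcal A$, so Lemma 8 applies with $\mathbf x=\mathbf 0$. By (5) and (10), $\Lambda(\langle\mathcal A\rangle;w)\ge N\varphi_R(w/N)-1$. This proves part 2.

For the lower bound in part 1 we use much shorter blocks. Choose $m\equiv a\pmod3$ with $n^{2+\varepsilon/2}\le M<8n^{2+\varepsilon/2}$, and choose $\beta<1/2$ with $\beta(2+\varepsilon/2)>1$. For large $N$, every index with $Z^{(m)}_j\le2^{-M^\beta}$ satisfies
$$Z^{(n)}_{jL}\le L2^{-M^\beta}<p_e/N,$$
and so belongs to $\mathcal A_m$. By (9) and Lemma 6, the code $D=\langle\mathcal A_m\rangle$ contains $\langle\mathcal G_m\rangle$ and has rate at least $I-o(1)$.

Put $\delta=\max\{w/N,\delta_I\}$. By (5) and (10), $\Lambda(D;\delta M)\ge M(\varphi_I(\delta)-o(1))$. Since $mM=o(w)$, Lemma 7 applies, and together with (2) it gives
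$$\log A_w\ge\frac w\delta\big(\varphi_I(\delta)-o(1)\big).$$
Finally, $\varphi_I(\delta)\ge\varphi_I(\delta_I)>0$, and $(w/\delta)\varphi_I(\delta)=N\varphi_I(w/N)$ because $\varphi_I$ is linear on $[0,\delta_I]$. This proves part 1. ∎

## V. Conclusion

We have extended the WDs of SC decoding to cosets that respect every frozen bit. They can be computed exactly in subexponential time. For the threshold code and arguments above the Bhattacharyya parameter, their enumerators reduce to those of [2], [4] up to a factor $2^{N^{o(1)}}$. For the code itself, Theorem 9 gives the exponent of the spectrum in closed form. The estimates are asymptotic, and we make no claim about their accuracy at short lengths.

Several questions remain. At a general stage and for $w<NZ/(1+Z)$, Theorem 5 gives a computable exponent but no closed form. We have not treated individual components along arbitrary paths, and we have not optimized the divisor $\Delta$. We also do not know whether the exact spectrum of the threshold code can be computed in time $2^{N^{o(1)}}$.
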